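# Prioritized Uplink IoT Traffic on Dedicated Channels: Exponentially Many Overflow Thresholds in the Vacation Queue Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Emara, ElSawy and Bauch model an uplink Internet of Things (IoT) network with $N$ priority classes as a fixed point between finite-buffer vacation queues and a coverage formula. They describe its operating range by overflow thresholds and Pareto frontiers. This paper shows how far that description can be carried within the fixed-point model. With shared channels, frontiers exist at the least and at the greatest equilibrium. With dedicated channels they need not exist. For traffic-weighted allocation and every $N\ge2$, we construct arrival probabilities and large buffers for which the lowest class enters or leaves overflow at least $2^{N-1}$ times as the device density, or the decoding threshold, crosses a narrow range near capacity. Its loss fraction swings between almost zero and almost one on intervals where the equilibrium is unique and all other classes lose almost nothing. Equal allocation can lack a frontier already for two classes. We also count the equilibria that are stable under fixed-point iteration. With unit buffers, the maximum is exactly $2^N$ for weighted allocation and, for path-loss exponents up to 8, exactly $N+1$ for equal allocation.

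**Index Terms**—Internet of Things, spatiotemporal models, priority queues, vacation queues, grant-free access, non-monotonicity, multistability.

## I. Introduction

An IoT device may send alarms, diagnostics and routine updates through a single radio. Its queues compete for that radio according to their priorities, and the devices compete with each other through interference. Dimensioning such a network means finding the densities, traffic loads and decoding thresholds at which every class keeps up with its arrivals.

### A. Background and Motivation

Emara, ElSawy and Bauch [1] address this task by viewing the service of higher classes as a vacation for lower ones. Stochastic geometry gives the coverage probabilities in terms of queue activity, and the queues give the activity in terms of coverage. The resulting equations are solved by iteration for shared channels, for dedicated channels with equal allocation (EA), and for dedicated channels with traffic-weighted allocation (WA).

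The design conclusions of [1] rest on two properties. First, the iteration is stated to converge to a unique solution. Second, each class is assigned one overflow threshold, and the admissible parameters are drawn as the area under a Pareto frontier. A natural improvement of [1] would be to prove both properties for all parameters. Failing that, one might hope for a frontier wherever the solution is unique, or at least for a number of thresholds polynomial in $N$. We show that none of these improvements is possible for dedicated channels.

### B. Related Work

Bistability of random access goes back to Carleial and Hellman [2]. Multiple mean-field equilibria are also known for uplink random access with path loss [3], for backoff protocols [4], and for multiclass loss networks [5]. Non-uniqueness alone is therefore to be expected. Our results on it concern how the number of equilibria grows with the number of priorities and how it depends on the allocation.

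The closest precedent for our main result is Dumas's priority network with a non-monotone stability region [6]. Stability of general priority networks is even undecidable [7], and numerical searches for stability thresholds assume a monotonicity condition [8]. The constructions in [6], [7] route jobs among several stations with feedback. The model of [1] has no routing, and under dedicated allocation each class is affected only by the classes above it. We know of no earlier exponential lower bound on the number of overflow thresholds in a random-access model.

Several of our tools are classical. They include the relation between finite- and infinite-buffer vacation queues [9], the compound geometric law of a random-walk maximum [10], and sample-path proofs of throughput concavity [11]. Doubling the number of oscillations by composing folds is the horseshoe mechanism of interval dynamics [12]. The main work here is to show that a vacation queue produces such a fold, although it passes an entire vacation distribution to the next class.

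### C. Contributions

All results concern the fixed-point model specified in Section II, whose spatial approximations we take from [1].

- Under WA, suitable arrival probabilities and large buffers give the lowest class at least $2^{N-1}$ overflow thresholds, all at parameters where the equilibrium is unique (Theorem 1).
- Under EA with two classes, reducing the high-priority traffic can cause the low-priority class to overflow (Theorem 2).
- Under shared allocation, the non-overflow region has a frontier at the least and at the greatest equilibrium (Proposition 1).
- At every device density, suitable traffic gives WA at least $2^{N-1}$ stable equilibria, with any prescribed subset of the lower $N-1$ classes collapsed. For unit buffers, the maximum number of stable equilibria is $2^N$ under WA and, if the path-loss exponent is at most 8, $N+1$ under EA (Theorem 3).

### D. Notation and Organization

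We write $\bar a=1-a$ for a probability $a$, and $x^+=\max\{x,0\}$. The relation $x\asymp z$ means that $x/z$ lies between two positive constants that do not depend on the small parameter $\varepsilon$.

Section II states the model. Section III analyzes one queue with vacations, and Section IV couples the queues through interference. Section V gives two small examples, and Section VI concludes. Longer proofs are in the appendices.

## II. System Model

### A. Spatial and Physical Layer Parameters

Base stations and devices form Poisson processes of intensities $\lambda$ and $\mu$. There are $C$ channels, and $\kappa=\mu/(\lambda C)$ is the device density per base station and channel. Devices invert a path loss of exponent $\eta>2$ to reach mean received power $\rho$. The noise power is $\sigma^2\ge0$ and the decoding threshold is $\theta>0$.

If on average $y$ devices per base station are active on a channel, the coverage probability in [1, Theorems 1 and 2] is

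$$
G(y)=e^{-\sigma^2\theta/\rho-uy}\Big(1+\frac{wy}{c}\Big)^{-c},\qquad
u=\int_1^\infty\frac{2\theta x\,dx}{x^\eta+\theta},\quad w=\frac{\theta}{1+\theta},\quad c=3.575. \tag{1}
$$

Define the channel throughput and the elasticity of coverage by

$$
f(y)=yG(y),\qquad \xi(y)=-\frac{yG'(y)}{G(y)}=uy+\frac{wy}{1+wy/c}.
$$

The function $\xi$ is concave and increases from $0$ to $\infty$. Since $f'=G(1-\xi)$, the throughput has a single peak, at the point $y_*$ where $\xi(y_*)=1$. Put $p_*=G(y_*)$ and $\beta_*=f(y_*)$. Concavity of $-\ln G$ gives $-\ln p_*\ge\xi(y_*)$, so $p_*\le1/e$.

### B. MAC Layer Parameters

Class $i\in\{1,\dots,N\}$ has buffer size $k_i\ge1$ and independent Bernoulli arrivals $a_i(n)$ of mean $\alpha_i\in(0,1)$. Lower indices have preemptive priority. Given coverage probabilities $p_i$, the queues evolve as

$$
Q_i(n+1)=\min\{k_i,\,(Q_i(n)-S_i(n))^++a_i(n)\}. \tag{2}
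$$

Here $S_i(n)$ is the indicator that queues $1,\dots,i-1$ are empty and an independent uniform variable $U(n)$ is below $p_i$. Coupling copies of (2) shows that all queue lengths are nondecreasing in the $\alpha_j$, and that queue lengths and losses are nonincreasing in the $p_j$.

Let $\gamma_i$ be the stationary probability that queues $1,\dots,i-1$ are empty, and let $\zeta_i=\gamma_i-\gamma_{i+1}$. The transmission success probability and the loss fraction of class $i$ are

$$
\mathrm{TSP}_i=\gamma_ip_i,\qquad \Lambda_i=1-p_i\zeta_i/\alpha_i .
$$

The drift condition for *non-overflow* is $\alpha_i<\mathrm{TSP}_i$. Otherwise class $i$ *overflows*.

Under dedicated allocation, an *equilibrium* is a solution of

$$
y_i=\kappa_i\zeta_i,\qquad p_i=G(y_i),\qquad i=1,\dots,N. \tag{3}
$$

EA has $\kappa_i=N\kappa$. WA has $\kappa_i=\beta/\alpha_i$, where $\beta=\kappa\sum_j\alpha_j$. As in [1], channel shares are treated as real numbers. Under shared allocation, all $p_i$ equal $G(y)$, where $y=\kappa(1-\gamma_{N+1})$.

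Once $y_1,\dots,y_{i-1}$ are fixed, (3) is a scalar equation $y=\Phi_i(y)$ with $\Phi_i$ analytic and nondecreasing. We call an equilibrium *stable* if each $y_i$ is an attracting fixed point of $\Phi_i$. A unique solution attracts every starting point.

*Remark 1.* Equation (2) follows the dispatch rule of [1, Sec. V-A] and the formula for $\mathrm{TSP}_i$ in [1]. The matrices printed in [1, Prop. 1] additionally suppress a departure when a higher-priority packet arrives in the same slot, and we do not treat that variant. We also solve the finite chain in overflow, where Algorithm 1 of [1] stops early.

## III. Microscopic Queueing Theory Analysis

### A. Embedded Vacation Model

Fix a class $i$, and call a slot *available* if all higher queues are empty. Available slots split time into i.i.d. cycles of length $\tau$, with $\mathbb E\tau=1/\gamma_i$. At these slots the queue follows

$$
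Q'=\min\{k,\,(Q-D)^++A\}, \tag{4}
$$

where $k=k_i$, the batch $A$ counts the class-$i$ arrivals in a cycle, and $D$ is an independent Bernoulli variable of mean $p=p_i$.

Let $\pi$ be the stationary law of (4), and let $\ell=\ell(p)$ be the mean number of packets lost per cycle. Put

$$
m=\mathbb EA=\alpha_i/\gamma_i,\qquad d=p-m .
$$

The class is in non-overflow exactly when $d>0$. Flow balance reads $p(1-\pi_0)=m-\ell$, and so

$$
\pi_0=\frac{d+\ell}{p},\qquad \gamma_{i+1}=\gamma_i\pi_0,\qquad \Lambda_i=\frac{\ell}{m}. \tag{5}
$$

**Lemma 1.** *For a fixed batch law, $\ell(p)$ is nonincreasing and convex.*

*Proof.* Fix a finite horizon, the initial state and the batches. Let $O(\mathcal S)$ be the number of losses when the cycles with $D=1$, which we call opportunities, form the set $\mathcal S$.

For $j\notin\mathcal S$, let $Q$ be the path driven by $\mathcal S\cup\{j\}$. If $Q$ is nonempty at $j$, the path driven by $\mathcal S$ stays one packet higher until the two merge. They merge with equal losses when $Q$ is empty at an opportunity, and with one extra loss when $Q$ ends a cycle full. Thus $O(\mathcal S)-O(\mathcal S\cup\{j\})$ is the indicator that, from cycle $j$ on, $Q$ ends a cycle full before it is empty at an opportunity.

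Enlarging $\mathcal S$ lowers $Q$ and adds opportunities, so it can only decrease this indicator. Hence the first differences of $O$ are nonpositive and its mixed second differences are nonnegative. The first two derivatives of $\mathbb EO$ in $p$ are sums of expectations of these differences. Divide by the horizon and pass to the limit. ∎

### B. Vacation Model Analysis

Long vacations produce large batches, so we need estimates that are uniform in the scale of $A$. Put $v=\mathbb E[A(A-1)]/(2m)$. For $b\ge1$ and $0<r\le1$, call the batch law *$(b,r)$-regular* if

$$
\mathbb E(A-j)^+\le b\,\mathbb P\{A>j\}\quad(j=0,1,\dots),\qquad \max\{1,v\}\ge rb. \tag{6}
$$

The ratio $h=b/k$ compares the batch scale with the buffer.

**Lemma 2.** *Let the batch law be $(b,r)$-regular.*

*(i) If $d\ge0$, then $\ell\le2h$.*

*For the remaining parts, let $0<m_0\le m\le1/2$ and $B=32/(m_0r)$. Assume $h\le1/B$ and $0<d\le1/(4B^2)$.*

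*(ii) We have $\ell\ge\frac34\,d\,e^{-Bd/h}$.*

*(iii) If also $d\ge2Bh$, then $\ell\le2B^2h^2/d$ and $\pi\{Q>b/(4Bd)\}\ge1/4$.*

*Proof.* See Appendix A. ∎

The next lemma carries regularity down the priority order. Consider the expected time until queues $1,\dots,i-1$ are all empty, counted as zero if they already are. Let $H_i$ be its maximum over initial states, and let $\widetilde H_i$ be its value from stationarity.

**Lemma 3.** *(i) The batch law of class $i$ has $v=\alpha_i\widetilde H_i$ and satisfies the first condition in (6) for every $b\ge1+\alpha_iH_i$.*

*(ii) If class $i$ satisfies the hypotheses of Lemma 2(iii), then*

$$
\frac{b}{2^{16}B^2d^2\gamma_i}\le\widetilde H_{i+1}\le H_{i+1}\le H_i+\frac{k}{d\gamma_i}.
$$

*Proof.* See Appendix B. ∎

## IV. Macroscopic Large Scale Analysis

### A. Dedicated Allocation

Let $\beta_i=\kappa_i\alpha_i$ be the offered load per channel of class $i$. By (5), its equation can be written in either of the forms

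$$
y=\frac{\beta_i}{m}\big(1-\pi_0(G(y))\big)\quad\Longleftrightarrow\quad f(y)=\beta_i\Big(1-\frac{\ell(G(y))}{m}\Big). \tag{7}
$$

Every solution satisfies $0<y\le\beta_i/m$.

Suppose $\beta_i$ is slightly above the peak $\beta_*$. If the radio is rarely available to class $i$, the class starves. If it is available too often, backlogged devices congest the channels. Between these regimes lies a narrow window in which the vacations act as a well-tuned backoff. The next lemma makes this precise.

Given $\delta\in(0,1)$, fix $L\ge\max\{1/\delta,\,2/p_*\}$ so large that $f(y)\le\delta\beta_*$ for all $y\ge\beta_*L/2$.

**Lemma 4.** *Fix $r\in(0,1]$ and $R,M\ge1$, and put $B=32L/r$. Suppose the batch law is $(b,r)$-regular and*

$$
m\in[1/L,L],\qquad \beta_i=\beta_*(1+t),\qquad t,h\in[\varepsilon/R,\,R\varepsilon].
$$

*For all sufficiently small $\varepsilon$, uniformly over such data, the following hold.*

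*(i) Equation (7) has exactly one solution.*

*(ii) If $d\ge0$ at this solution, then $\Lambda_i=O(\varepsilon)$, and both $p$ and $m$ equal $p_*+o(1)$.*

*(iii) If $m=1/L$ or $m=L$, then $d<0$ and $\Lambda_i\ge1-\delta$.*

*(iv) If $m=p_*$ and $t\le\frac12hMe^{-BM}$, then $d>Mh$.*

*Proof.* See Appendix C. ∎

As class $i$ crosses its window, the availability that it leaves to class $i+1$ rises and falls again. Class $i+1$ can therefore be made to cross its own window twice. WA gives every class the same offered load per channel, so this doubling can be repeated at every priority.

**Theorem 1.** *Fix the physical parameters in (1), $N\ge2$ and $\delta\in(0,1)$. Under WA, there are arrival probabilities, finite buffer sizes and $2^{N-2}$ disjoint compact intervals of the density $\kappa$ with the following properties.*

*(a) Throughout each interval, the equilibrium is unique, and classes $1,\dots,N-1$ are in non-overflow with loss fractions at most $\delta$.*

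*(b) At both endpoints of each interval, class $N$ overflows and $\Lambda_N\ge1-\delta$.*

*(c) At an interior point of each interval, class $N$ is in non-overflow and $\Lambda_N\le\delta$.*

*The same holds for intervals of $\theta$, arbitrarily close to any prescribed $\theta_0>0$, at a suitable fixed $\kappa$.*

Class $N$ thus has at least $2^{N-1}$ overflow thresholds. The set of densities at which no class overflows has at least $2^{N-2}$ components, however equilibria are selected outside the intervals.

*Proof.* Under WA, the equations of classes $1,\dots,i$ involve the lower classes only through $\beta$. We therefore vary $\beta=\beta_*(1+t)$ over $t\in[\varepsilon,T\varepsilon]$, choose the classes in order, and finally set $\kappa=\beta/\sum_j\alpha_j$. The constant $T$ is chosen below. All constants are independent of $\varepsilon$, which is taken small at the end.

We prove by induction on $i\ge2$ that there are $\alpha_1,\dots,\alpha_i$, buffers $k_1,\dots,k_{i-1}$, and $2^{i-2}$ disjoint compact intervals of $t$, on each of which:

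- **(P1)** classes $1,\dots,i-1$ have a unique solution, each with $d>0$ and loss fraction $O(\varepsilon)$;
- **(P2)** $m_i=\alpha_i/\gamma_i$ is continuous, lies in $[1/L,L]$, and equals $1/L$ at one endpoint and $L$ at the other;
- **(P3)** $\alpha_i\asymp\varepsilon^{i-1}$ and $H_i\asymp\widetilde H_i\asymp\varepsilon^{-2(i-1)}$.

Whenever (7) has a unique solution along an interval, that solution is continuous in $t$, because it is bounded and has a closed graph.

*Step 1: the first class.* Take $\alpha_1=p_*$. Its batches are Bernoulli, hence $(1,1)$-regular, and $H_1=0$. Put

$$
B=32L,\qquad M=12BL^2,\qquad \Omega=2e^{BM}/M,\qquad k_1=\lfloor1/(\Omega\varepsilon)\rfloor .
$$

Then $h\in[\Omega\varepsilon,2\Omega\varepsilon]$. Fix $T>8\Omega/p_*$. Lemma 4 gives uniqueness on $[\varepsilon,T\varepsilon]$, and $d>Mh$ at $t=\varepsilon$. At $t=T\varepsilon$, equation (7) gives $\ell\ge p_*t/(1+t)>2h$, so $d<0$ by Lemma 2(i).

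Hence there is a compact subinterval on which $d$ stays in $[2Bh,Mh]$ and attains both bounds. Call such an interval a *flank*.

*Step 2: doubling.* Assume (P1)–(P3) for some $i\ge2$. Let $b=1+\alpha_i\sup H_i$, with the supremum taken over all the intervals. By (P3) and Lemma 3(i), $b\asymp\varepsilon^{-(i-1)}$, and all the batch laws are $(b,r)$-regular for a constant $r>0$. For this class put

$$
B=32L/r,\qquad M=12BL^2,\qquad \Omega=2Te^{BM}/M,\qquad k_i=\lfloor b/(\Omega\varepsilon)\rfloor .
$$

Then $h\asymp\varepsilon$ and $t\le\frac12hMe^{-BM}$ throughout.

By Lemma 4, class $i$ has a unique solution on each interval. At both endpoints, $d<0$ and $\Lambda_i\ge1-\delta$. By (P2) there is an interior point with $m_i=p_*$, and there $d>Mh$ and $\Lambda_i=O(\varepsilon)$. For $i=N$ this proves (a)–(c). For $i<N$ it gives two disjoint flanks in each interval, one on each side of that point.

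*Step 3: passing to the next class.* Class $i\ge1$ now has $2^{i-1}$ flanks. On each of them, $0\le\ell\le2h\le d$, and $mp=p_*^2+o(1)$ by Lemma 4(ii). Since $\gamma_{i+1}=\alpha_i(d+\ell)/(mp)$ by (5),

$$
\frac{\alpha_id}{2p_*^2}\le\gamma_{i+1}\le\frac{3\alpha_id}{p_*^2}.
$$

Choose $\alpha_{i+1}=6BL\alpha_ih/p_*^2\asymp\varepsilon^i$. Then $m_{i+1}\ge L$ where $d=2Bh$, and $m_{i+1}\le12BL/M=1/L$ where $d=Mh$. Each flank therefore contains an interval satisfying (P1) and (P2) for $i+1$.

On these intervals,

$$
d\asymp\varepsilon,\qquad \gamma_i\asymp\varepsilon^{i-1},\qquad b\asymp\varepsilon^{-(i-1)},\qquad k_i\asymp\varepsilon^{-i}.
$$

Both outer bounds in Lemma 3(ii) then have order $\varepsilon^{-2i}$. This proves (P3) and completes the induction.

*Varying $\theta$.* Hold $\beta=\beta_*(\theta_0)$ fixed and let $t=\beta/\beta_*(\theta)-1$. By (1), $t$ is continuous and strictly increasing in $\theta$, and it vanishes at $\theta_0$. The choice of $L$ and the estimates in Appendix C are uniform for $\theta$ near $\theta_0$, and $p_*(\theta)$ is continuous. The construction therefore applies with $\alpha_1$ equal to the value of $p_*$ at $t=\varepsilon$, and with $p_*(\theta_0)$ in Step 3. ∎

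*Remark 2.* The construction uses $k_i\asymp\varepsilon^{-i}$ and $\alpha_i\asymp\varepsilon^{i-1}$, and its density intervals lie in a range of relative width $O(\varepsilon)$. Since $\beta>\beta_*$, equation (7) forces every class to lose some packets. An infinite-buffer analysis would therefore miss these operating points, although their losses are arbitrarily small.

The Pareto frontiers in [1] are plotted for EA and for shared allocation. One window suffices to show that EA need not have a frontier.

**Theorem 2.** *Fix the physical parameters. Under EA with $N=2$, there are $\kappa$, $k_1$, $k_2$, $\alpha_2$ and $\alpha_1'<\alpha_1''$ such that the equilibrium is unique at both $(\alpha_1',\alpha_2)$ and $(\alpha_1'',\alpha_2)$. No class overflows at $(\alpha_1'',\alpha_2)$, while class 2 overflows at $(\alpha_1',\alpha_2)$.*

*Proof.* For any class with a unit buffer, (4) gives $1-\pi_0=1/(1+\omega p)$, where $\omega=\mathbb P\{A=0\}/\mathbb P\{A\ge1\}$. With $K=\kappa_i\gamma_i$, equation (7) becomes

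$$
V_K(y):=\frac{K-y}{f(y)}=\omega,\qquad 0<y<K, \tag{8}
$$

and $V_K'$ has the sign of

$$
J_K(y)=(K-y)(\xi(y)-1)-y. \tag{9}
$$

Take $\kappa_1=\kappa_2=K=3y_*/2$ and $k_1=1$. Concavity gives $\xi(y)\le y/y_*$ for $y\ge y_*$, so $J_K<0$. Class 1, for which $\omega=\bar\alpha_1/\alpha_1$, thus has a unique solution. Moreover, $\gamma_2=1-y_1/K$ decreases continuously from 1 to 0 as $\alpha_1$ increases.

Let $\alpha_2=\frac23p_*(1+\varepsilon)$, so that $\beta_2=\beta_*(1+\varepsilon)$. Choose $\alpha_1'$ to give $\gamma_2=9/10$, and $\alpha_1''$ to give $\gamma_2=\frac23(1+\varepsilon)$. In both cases

$$
\frac{\alpha_1}{\bar\alpha_1p_1}=\frac{1-\gamma_2}{\gamma_2}\le\frac12 .
$$

Hence class 1 is in non-overflow, and $H_2=1/(\bar\alpha_1p_1)\le2/G(K)$. By Lemma 3(i), both batch laws of class 2 are $(b,1/b)$-regular with $b=1+2/G(K)$.

Choose $k_2\asymp1/\varepsilon$ so that the inequality in Lemma 4(iv) holds with $M=1$ and $t=\varepsilon$. Lemma 4(i) gives uniqueness. At $\alpha_1''$ we have $m=p_*$, so $d>0$. At $\alpha_1'$ we have $m\to\frac{20}{27}p_*$, so $d<0$ by Lemma 4(ii). ∎

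### B. Shared Allocation

**Proposition 1.** *Under shared allocation, select always the least or always the greatest equilibrium. Then every $\mathrm{TSP}_i$ is nonincreasing in $\kappa$, $\theta$ and each $\alpha_j$. Hence a class in non-overflow remains so when any of these parameters decreases.*

*Proof.* The function $G$ decreases in $y$ and is nonincreasing in $\theta$. By the coupling of (2), the map $y\mapsto\kappa(1-\gamma_{N+1})$ is nondecreasing in $y$ and in the listed parameters. Its least and greatest fixed points are therefore nondecreasing in those parameters. Consequently both $G(y)$ and $\gamma_i$ are nonincreasing. ∎

### C. Iterative Solution

We now turn to uniqueness. The usual throughput-curve argument for ALOHA [2] identifies the densities at which it holds for all traffic and all buffers.

**Proposition 2.** *The equilibrium is unique if $\kappa\le y_*$ under shared allocation, or if all $\kappa_i\le y_*$ under dedicated allocation. The constant $y_*$ cannot be increased, even for $N=1$.*

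*Proof.* On $[0,y_*]$, the left side of the second equation in (7) is strictly increasing and the right side is nonincreasing. The same is true of the shared equation $f(y)=\kappa\sum_i\alpha_i(1-\Lambda_i)$.

For $N=1$ and $\kappa>y_*$, choose $y_0\in(y_*,\kappa)$ and $\alpha_1$ with $G(y_0)<\alpha_1<\beta_*/\kappa$. Then $\Phi_1(y_*)\le\kappa\alpha_1/p_*<y_*$. Lemma 2(i) gives $\pi_0(G(y_0))\le\pi_0(\alpha_1)\le2/(k_1\alpha_1)$, so $\Phi_1(y_0)>y_0$ for large $k_1$. There are then solutions on both sides of $y_*$. ∎

Beyond this range, the two dedicated strategies behave very differently.

**Theorem 3.** *Fix the physical parameters and $N\ge2$.*

*(a) Fix any $\kappa>0$, any buffer sizes and $\delta\in(0,1)$. Under WA, there are arrival probabilities such that every $\mathcal O\subseteq\{2,\dots,N\}$ is the set of overflowing classes in some stable equilibrium. In that equilibrium, $\Lambda_i\ge1-\delta$ for $i\in\mathcal O$ and $\Lambda_i\le\delta$ otherwise. For sufficiently large $\kappa$, the same holds for all $\mathcal O\subseteq\{1,\dots,N\}$.*

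*(b) Let all buffers have size one. The maximum number of stable equilibria, over densities and arrival probabilities, is $2^N$ under WA. If $\eta\le8$, it is $N+1$ under EA.*

*Proof.* See Appendix D. ∎

## V. Numerical Results

Two examples show that non-monotonicity and non-uniqueness occur at moderate parameters. Both use WA with $\eta=4$ and $\rho=\sigma^2$. The values are rounded evaluations of the model and are not used in the proofs.

### A. Densification Can Remove Overflow

Take $N=2$, unit buffers, $\theta=1$ and $(\alpha_1,\alpha_2)=(0.045,0.0225)$. Each class solves (8). For class 2,

$$
\mathbb P\{A=0\}=\bar\alpha_2\Big(1-\frac{\alpha_1\alpha_2}{\alpha_2+\bar\alpha_1\bar\alpha_2p_1}\Big).
$$

The table shows the densities at which $y_1=0.9$ and $y_1=1.6$. Each has a single equilibrium.

| $\kappa$ | $y_1$ | $\mathrm{TSP}_1$ | $\gamma_2$ | $y_2$ | $\mathrm{TSP}_2$ | $\Lambda_2$ | Overflowing class |
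|---|---|---|---|---|---|---|---|
| 2.112 | 0.9 | 0.119 | 0.716 | 4.17 | 0.0019 | 0.92 | 2 |
| 2.218 | 1.6 | 0.051 | 0.519 | 0.67 | 0.082 | 0.29 | none |

Adding 5% more devices lengthens the vacations enough to clear the congestion of class 2.

### B. Non-Uniqueness at the Default Parameters of [1]

Take $\kappa=1$, $(\alpha_1,\alpha_2,\alpha_3)=(0.1,0.25,0.35)$ and $k_i=8$, and let $\theta=0.22$, about $-6.6$ dB. At $y=1,3,6,7$, the map $\Phi_1$ takes the values $1.28$, $2.68$, $6.55$, $6.94$. It has attracting fixed points near $1.60$ and $6.94$. The corresponding values of $\mathrm{TSP}_1$ are $0.44$ and $0.066$, which lie on opposite sides of $\alpha_1$.

## VI. Conclusion

In the fixed-point model studied here, shared allocation admits a Pareto frontier at its extreme equilibria, while neither dedicated strategy does in general. Under WA, the number of overflow thresholds can be exponential in the number of classes, even when counted only where the equilibrium is unique. Verifying a dedicated design at one density or traffic load therefore does not certify it at a smaller one.

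We have not proved a matching upper bound on the number of thresholds. We also leave open how much of this structure survives in a static Poisson network, where cells of different sizes operate at different loads.

## Appendix A: Proof of Lemma 2

Condition (6) gives $\mathbb E(A-j-1)^+\le(1-1/b)\,\mathbb E(A-j)^+$, so $\mathbb E(A-j)^+\le m(1-1/b)^j$. Summing over $j\ge0$ with weights $1$ and $j+1$ yields

$$
\mathbb E[A(A+1)]\le2mb,\qquad \mathbb E[A(A+1)(A+2)]\le6mb^2. \tag{10}
$$

*Part (i).* If $O$ is the loss in one cycle, then $Q'+O=Q+A-D\mathbf 1_{\{Q>0\}}$, and $O>0$ implies $Q'=k$. Squaring and taking stationary expectations gives

$$
2k\ell\le-2d\,\mathbb EQ+\mathbb EA^2+1\le3b .
$$

*Reduction to an infinite buffer.* Let $Q_\infty$ be stationary for (4) with $k=\infty$, and put $\psi(x)=\mathbb P\{Q_\infty>x\}$. Both chains move down by at most one. Their balance equations across the cut between $j-1$ and $j$ therefore coincide for $j\le k$. Hence $\pi$ is the law of $Q_\infty$ conditioned on $Q_\infty\le k$. Since $\mathbb P\{Q_\infty=0\}=d/p$, equation (5) gives

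$$
\ell=\frac{d\,\psi(k)}{1-\psi(k)}. \tag{11}
$$

In law, $Q_\infty=W+A$ with independent terms, where $W$ is stationary for $W'=(W+X)^+$ and $X$ has the law of $A-D$. The cut equations for $W$ are

$$
\mathbb P\{W=j\}\,\mathbb P\{X=-1\}=\sum_{l<j}\mathbb P\{W=l\}\,\mathbb P\{X\ge j-l\},\qquad j\ge1.
$$

They show that $W=Y_1+\dots+Y_\Gamma$ in law, with independent variables satisfying

$$
\mathbb P\{Y=j\}=\frac{\mathbb P\{X\ge j\}}{\mathbb EX^+}\quad(j\ge1),\qquad \mathbb P\{\Gamma\ge n\}=q^n,\qquad 1-q=\frac{d}{\mathbb P\{X=-1\}}.
$$

We have $\mathbb P\{X=-1\}\ge p(1-m)\ge m_0/2$ and $d\le m_0/4$. Thus $d\le1-q\le2d/m_0\le1/2$, and $\mathbb EX^+=\mathbb P\{X=-1\}-d\ge m_0/4$. From $(A-1)^+\le X^+\le A$ and (10),

$$
\mathbb EY\ge\max\{1,v\}\ge rb,\qquad \mathbb EY^2\le\frac{2mb^2}{\mathbb EX^+}\le\frac{4b^2}{m_0}.
$$

*Upper bound on $\psi$.* Since $\mathbb EW^2\le\mathbb E\Gamma^2\,\mathbb EY^2\le8b^2/(m_0d^2)$, we get $\mathbb EQ_\infty^2\le(Bb/d)^2$. Therefore

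$$
\psi(k)\le(Bh/d)^2. \tag{12}
$$

*Lower bound on $\psi$.* For $x\ge Bb$, let $n=\lceil2x/(rb)\rceil\le3x/(rb)$. Chebyshev's inequality gives

$$
\mathbb P\{Y_1+\dots+Y_n\le x\}\le\frac{4\,\mathbb EY^2}{n(\mathbb EY)^2}\le\frac{8b}{m_0rx}\le\frac14 .
$$

Also $q^n\ge e^{-4dn/m_0}\ge e^{-Bdx/b}$. Hence

$$
\psi(x)\ge\tfrac34e^{-Bdx/b}. \tag{13}
$$

Equations (11) and (13), with $x=k$, prove (ii). If $d\ge2Bh$, then $\psi(k)\le1/4$, and (11) and (12) give the loss bound in (iii). Finally, $x=b/(4Bd)$ lies in $[Bb,k]$, so

$$
\pi\{Q>x\}\ge\psi(x)-\psi(k)\ge\tfrac34e^{-1/4}-\tfrac14\ge\tfrac14 . \qquad ∎
$$

## Appendix B: Proof of Lemma 3

*Part (i).* Given that a cycle contains a $(j+1)$-th class-$i$ arrival, the number of later slots in that cycle has mean at most $H_i$. Class-$i$ arrivals are independent of the higher queues, so $\mathbb E[A-j\mid A>j]\le1+\alpha_iH_i$.

The renewal-reward formula gives $\widetilde H_i=\gamma_i\,\mathbb E[\tau(\tau-1)]/2$. Since $\mathbb E[A(A-1)]=\alpha_i^2\,\mathbb E[\tau(\tau-1)]$, we obtain $v=\alpha_i\widetilde H_i$.

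*Part (ii), upper bound.* The first available slot is reached in mean time at most $H_i$. While nonempty, the chain (4) has drift at most $-d$, so it empties within $k/d$ cycles on average. Wald's identity converts cycles to slots with the factor $1/\gamma_i$.

*Part (ii), lower bound.* Put $x=b/(4Bd)\ge2$. A cycle's length is independent of the queue length at its start. The cycle covering a stationary slot therefore starts with queue law $\pi$. By Lemma 2(iii), with probability at least $1/4$, the queue holds more than $x-1\ge x/2$ packets at the first available slot from that time on.

From such a state, emptying within $n$ cycles requires a block of consecutive cycles over which $\sum(A-D)\le-x/2$. The block starts after the last loss, or at the beginning if there is none. Take $n=\lfloor x^2/(384b)\rfloor$, so that $nd\le x/4$. Some centered partial sum must then have absolute value at least $x/8$. Since $\operatorname{Var}(A-D)\le3b$, Kolmogorov's inequality bounds the probability of this by $192nb/x^2\le1/2$.

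The mean number of cycles needed is thus at least $(n+1)/2\ge x^2/(768b)$. By Wald's identity, $\widetilde H_{i+1}\ge x^2/(3072\,b\gamma_i)$, which implies the stated bound. ∎

## Appendix C: Proof of Lemma 4

A solution exists because the right side of the first equation in (7) maps $[0,\beta_i/m]$ continuously into itself. We prove (ii)–(iv) for every solution and then prove uniqueness.

Put $\ell_0=\varepsilon/(4LR)$. Since $f\le\beta_*$, every solution has

$$
\ell\ge\frac{mt}{1+t}\ge2\ell_0 . \tag{14}
$$

Let $d_1$ be a sufficiently large constant multiple of $\varepsilon$. When $m\le1/2$, Lemma 2(iii) with $m_0=1/L$ gives $\ell(m+d_1)\le\ell_0$. By Lemma 1 and (14),

$$
d<d_1=O(\varepsilon)\qquad\text{whenever }m\le1/2. \tag{15}
$$

*Part (ii).* If $d\ge0$, Lemma 2(i) gives $\Lambda_i\le2Lh$. Then $f(y)=\beta_*-O(\varepsilon)$ by (7), so $y\to y_*$ and $p\to p_*$. In particular $m\le p\le1/2$, and (15) gives $m=p-O(\varepsilon)$.

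*Part (iii).* If $m=L$, then $d<0$ and $\Lambda_i\ge1-p/m\ge1-\delta$. If $m=1/L\le p_*/2$, part (ii) forces $d<0$. Monotonicity and Lemma 2(i) then give

$$
\pi_0(p)\le\pi_0(m)=\ell(m)/m\le2Lh .
$$

Hence $y\ge\beta_*L/2$, and $\Lambda_i=1-f(y)/\beta_i\ge1-\delta$.

*Part (iv).* If $m=p_*$, then $y\le y_*(1+t)$, so $d\ge-O(\varepsilon)$. Together with (15), this gives $G(y)-G(y_*)=O(\varepsilon)$ and hence $y-y_*=O(\varepsilon)$. Since $f'(y_*)=0$, equation (7) yields

$$
\ell\le p_*\big(t+O(\varepsilon^2)\big)\le t .
$$

If $d\le Mh$, Lemmas 1 and 2(ii) would give $\ell\ge\ell(m+Mh)\ge\frac34Mhe^{-BM}>t$, a contradiction.

*Part (i).* The solutions are the zeros of

$$
F(y)=f(y)-\beta_i+\frac{\beta_i}{m}\,\ell(G(y)).
$$

It suffices to show that $F'>0$ at every zero. Using $G'=-G\xi/y$ and $y\le\beta_i/m$, we find at a zero that

$$
F'(y)\ge G(y)\,\xi(y)\Big[\,|\ell'(p)|-\Big(1-\frac1{\xi(y)}\Big)\Big]. \tag{16}
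$$

If $m>1/2$, then $y<2p_*(1+t)y_*<y_*$, so $\xi(y)<1$ and the bracket is positive.

If $m\le1/2$, convexity, (15) and the inequality $-d\le\ell$ give

$$
|\ell'(p)|\ge\frac{\ell(p)-\ell(m+d_1)}{d_1-d}\ge\frac{\ell-\ell_0}{\ell+d_1}\ge\frac{\ell_0}{2\ell_0+d_1}=:s_0, \tag{17}
$$

where $s_0>0$ does not depend on $\varepsilon$. This settles the case $1-1/\xi(y)<s_0$.

In the remaining case, $y-y_*$ is bounded below by a positive constant. By (7), so is $\ell$. The second bound in (17) then gives $|\ell'(p)|\ge1-O(\varepsilon)$, whereas $1-1/\xi(y)\le1-1/\xi(2\beta_*L)$. The bracket in (16) is again positive. ∎

## Appendix D: Proof of Theorem 3

If $y'<y''$, $\Phi_i(y')>y'$ and $\Phi_i(y'')<y''$, then $(y',y'')$ contains an attracting fixed point. Indeed, $\Phi_i(y)-y$ is analytic, so it has an isolated zero at which it changes sign from positive to negative, and $\Phi_i$ is nondecreasing. In particular, every $\Phi_i$ has an attracting fixed point in $(0,\kappa_i)$.

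*Part (a).* Choose $\alpha_1$ small, with $\beta_0=\kappa\alpha_1\le\beta_*/4$. We choose the other $\alpha_i$ in order, each below $\alpha_1/N$, so that $\beta\in[\beta_0,2\beta_0]$.

Suppose $\alpha_1,\dots,\alpha_{i-1}$ are fixed. Every solution for these classes has $p_j\ge G(2\beta_0/\alpha_j)$. By coupling, there are constants $g>0$ and $H<\infty$, independent of the later choices, such that $\gamma_i\ge g$ and $H_i\le H$. For small $\alpha_i$, class $i$ has both of the following solutions, whichever solutions the higher classes take.

*A low solution.* We have $\Phi_i(0)>0$ and $\Phi_i(y_*)\le\beta/p_*<y_*$. Hence there is an attracting solution with $p_i\ge p_*$. It is in non-overflow once $\alpha_i<gp_*$. The loss in a cycle is at most $A\mathbf 1_{\{Q>0\}}+A(A-1)/2$, and $1-\pi_0\le m/p_i$. Therefore, for small $\alpha_i$,

$$
\Lambda_i\le\frac{m}{p_i}+v\le\frac{\alpha_i}{gp_*}+\alpha_iH\le\delta .
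$$

*A high solution.* Balance across the first cut gives $\pi_0\,\mathbb P\{A\ge1\}\le p$, so $\pi_0\le p/\alpha_i$. For $y\ge y_0:=\kappa_ig/2$,

$$
\frac{G(y)}{\alpha_i}\le\frac{G(\beta_0g/(2\alpha_i))}{\alpha_i}\longrightarrow0\qquad(\alpha_i\to0).
$$

Thus $\Phi_i(y_0)>y_0$, while $\Phi_i(\kappa_i)<\kappa_i$. An attracting solution between these points has $p_i=o(\alpha_i)$. It overflows, and $\Lambda_i\ge1-p_i/\alpha_i\ge1-\delta$.

Choosing the high solution exactly for $i\in\mathcal O$ proves the first claim. For class 1, only the low solution is needed, with $g=1$ and $H=0$. For large $\kappa$, take $\alpha_1=\beta_*/(4\kappa)$. Then $\beta_0$ stays fixed while $\alpha_1\to0$, so class 1 has a high solution as well.

*Part (b), WA.* The function $J_K$ in (9) is strictly concave on $[0,K]$ and negative at both ends. If it is nowhere positive, (8) has one solution. Otherwise $V_K$ decreases, increases on an interval $(y_-,y_+)$, and decreases again.

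Since $\Phi_i(y)>y$ exactly when $V_K(y)>\omega$, there are at most two attracting solutions, one below $y_-$ and one above $y_+$. This gives the upper bound $2^N$, and part (a) attains it.

*Part (b), EA upper bound.* Write $K_i=\kappa_i\gamma_i$. Since all $\kappa_i$ are equal, $K_{i+1}=K_i-y_i$. For $y>y_*$, put $\chi(y)=y/(\xi(y)-1)$. Let $K^\circ$ be the minimum of $y+\chi(y)$, attained at $y^\circ$. By (9), a class with $K\le K^\circ$ has only one solution.

Because $\xi(y)\le(u+w)y$, we have $K^\circ\ge4/(u+w)$. From (1), $u\ge2w/(\eta-2)\ge w/3$ when $\eta\le8$. Hence $K^\circ\ge1/u$.

Next, the derivative of

$$
\frac1{\chi(y)}=u+\frac{w}{1+wy/c}-\frac1y
$$

has the sign of $1+wy/c-wy/\sqrt c$. It therefore changes sign at most once, from positive to negative, and $1/\chi$ tends to $u$ at infinity. It follows that

$$
\chi(y)\le\max\{\chi(y^\circ),\,1/u\}\le K^\circ\qquad\text{for all }y\ge y^\circ .
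$$

Suppose class $i$ has two attracting solutions and takes the larger one. Then $y_i>y_+>y^\circ$, and

$$
K_{i+1}<K_i-y_+=\chi(y_+)\le K^\circ .
$$

Every later class then has only one solution. A stable equilibrium is thus determined by which class, if any, takes the larger of two attracting solutions. There are at most $N+1$ possibilities.

*Part (b), EA attainment.* Let the common value $\kappa_i=K'$ be large, and take $\alpha_i=\beta_*/(2K')$ for all $i$. If $y_j<y_*$ for all $j<i$, then $\gamma_i\ge1-Ny_*/K'\ge1/2$. The existence arguments of part (a), with $g=1/2$, give class $i$ one attracting solution below $y_*$ and another above $K'/4>y_*$. Any class can therefore be the first above $y_*$, or all classes can stay below it. This gives $N+1$ distinct stable equilibria. ∎
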